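# Counting dominance checks in multi-label ranking with sums of two permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine up to a constant factor how many dominance checks are needed to find the maximal rankings of $m$ labels under the rank loss and an arbitrary credal set. The answer is $\Theta(2^m m^{m-2})$, both for checks fixed in advance and for adaptive yes/no comparisons. The lower bound rests on a combinatorial result: a positive proportion of the lattice points of the doubled permutohedron are sums of two permutations. The same proof gives the order of the number of X-rays of permutations. It also confirms, up to a constant factor, the count of binary X-rays conjectured by Bebeacua, Mansour, Postnikov and Severini.

## 1. Introduction

In multi-label ranking, an instance may have several relevant labels, and the learner orders all $m$ labels so that the relevant ones come first. When uncertainty is described by a credal set, that is, a convex set of probabilities, a skeptical learner returns every ranking that no other ranking dominates [1]. Doing so pair by pair takes about $m!^2$ lower expectations.

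Several works reduce this cost. Destercke [2] gives an outer approximation based on marginal bounds, and Nakharutai et al. [3] prune comparisons in general decision problems. For the Hamming loss, Carranza Alarcón and Destercke [4] observe that many pairs of predictions lead to the same check, so that $3^m-1$ checks suffice. Carranza Alarcón and Nguyen [5] carry this idea over to the rank loss. They group pairs of rankings by their disagreements, and conjecture that their algorithm performs fewer than $m!^{1.8}$ checks.

In this paper, we ask how far such grouping can go. We prove that the optimal number of checks is
$$\Theta\big(2^m m^{m-2}\big)=\Theta\big((2e)^m\,m^{-5/2}\,m!\big).$$

The difficulty is to count the distinct checks, which amounts to counting the vectors that are sums of two permutations. Recognising these vectors is NP-complete [6]. They are lattice points of twice the permutohedron, so Stanley's forest formula [7] bounds their number by $O(2^m m^{m-2})$. A theorem of Hall [8] gives at least $m^{m-1}$ of them. We know of no earlier lower bound within a subexponential factor of the upper bound.

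Taken up to the order of their entries, these sums are the *X-rays* of permutations. Bebeacua et al. [9] ask how many X-rays there are. They also conjecture that the *binary* ones, whose entries are distinct, are as numerous as tournament score sequences, of which there are $\Theta(4^m m^{-5/2})$ [10, 11]. This is equivalent to a conjecture of Nordh on extremal Skolem sets [12]. Li, Liu and Yao [13] recently proved its relaxation to doubly stochastic matrices. We obtain all three counts, for actual permutations, up to constant factors.

Section 2 recalls the setting. Section 3 reduces the problem to counting, counts the sums, and derives the optimal number of checks. Proofs are given in Appendix A.

## 2. Preliminaries

This section fixes notation. We write $[m]=\{1,\dots,m\}$ and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Intervals consist of integers, and $m\ge2$.

### 2.1. Multi-label ranking

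A labelling is a vector $y\in\mathcal Y=\{0,1\}^m$. A ranking is a permutation $\sigma$ of $[m]$, and $\sigma^{-1}(i)$ is the position of label $i$. We regard permutations as vectors of $\mathbb Z^m$. The rank loss is
$$\ell_R(\sigma,y)=\#\{(i,j): i<j,\ y_{\sigma(i)}=0,\ y_{\sigma(j)}=1\}.$$

### 2.2. Skeptic inferences with credal sets

For a credal set $\mathcal P$ on $\mathcal Y$ and a function $f:\mathcal Y\to\mathbb R$, the lower expectation is $\underline{\mathbb E}[f]=\inf_{P\in\mathcal P}\mathbb E_P[f]$.

**Definition 1.** The ranking $\sigma_1$ *dominates* $\sigma_2$ if $\underline{\mathbb E}[\ell_R(\sigma_2,\cdot)-\ell_R(\sigma_1,\cdot)]>0$. The *maximal set* consists of the undominated rankings.

For $w\in\mathbb R^m$, let $f_w(y)=\sum_i w_iy_i$. We consider two kinds of deterministic procedures and charge them only for their accesses to $\mathcal P$, called *checks*.

**Definition 2.** A *fixed-list procedure* receives the exact value of $\underline{\mathbb E}[f]$ for each $f$ in a list of arbitrary functions that depends only on $m$. A *comparison procedure* asks, adaptively, whether $\underline{\mathbb E}[f_w]>0$, for vectors $w$ with $\sum_iw_i=0$.

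Algorithm 1 of [5] is of both kinds. By Lemma 1 below, any strategy that tests pairs of rankings and prunes according to the answers is a comparison procedure.

## 3. Optimal skeptic inference for the ranking loss

### 3.1. Reduction to a counting problem

We start from the linear form of loss differences, which appears in expectation in [5].

**Lemma 1.** *If $d=\sigma_2^{-1}-\sigma_1^{-1}$, then $\ell_R(\sigma_2,\cdot)-\ell_R(\sigma_1,\cdot)=f_d$.*

Let $\mathcal D_m$ be the set of differences of two permutations of $[m]$. Let $N_m$ be the number of its nonzero elements, counted up to positive scaling.

**Proposition 1.** *For each kind of procedure in Definition 2, exactly $N_m$ checks are necessary and sufficient, in the worst case, to find the maximal set.*

**Example 1.** For $m=3$, the directions are the rearrangements of $(1,-1,0)$ and $\pm(2,-1,-1)$. Hence $N_3=12$, whereas Algorithm 1 of [5] makes 18 checks.

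For $m=4$, that algorithm examines sets of at most three disagreements, hence only integer vectors with $\|w\|_1\le6$. It misses the direction $(3,1,-1,-3)$, which compares a ranking with its reversal. By the proof of Proposition 1, its checks do not determine the maximal set.

### 3.2. Counting sums of two permutations

Adding $m+1$ to each coordinate maps $\mathcal D_m$ bijectively onto the set $\mathcal S_m$ of sums of two permutations. For $z\in\mathbb Z^m$ with sorted entries $z_{(1)}\le\dots\le z_{(m)}$, put
$$H_k=\sum_{i\le k}\big(z_{(i)}-2i\big),\qquad \mu(s)=\#\{i:z_i=s\},\qquad \bar k=\min(k,m-k).$$

Call $z$ a *candidate* if $H_k\ge0$ for all $k$ and $H_m=0$. The candidates are the lattice points of twice the permutohedron. Their entries lie in $[2,2m]$, and every element of $\mathcal S_m$ is a candidate. The reflection $z_i\mapsto2m+2-z_i$ preserves candidates and exchanges $H_k$ with $H_{m-k}$.

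**Example 2** (see [12]). The candidate $(5,5,5,9,9,9)$ is not in $\mathcal S_6$. Its entries are odd, so the values $1,3,5$ of one permutation would have to meet the values $2,4,6$ of the other. Yet no three entries add up to $21$.

We will show that, for a typical candidate, all such obstructions disappear after changing boundedly many extreme entries. Fix $\gamma=1/200$.

**Definition 3.** A candidate is *$K$-regular* if:

- **(R1)** $H_k\ge\bar k^{\,1+4\gamma}$ whenever $\bar k\ge K$;
- **(R2)** for every $x\in[K,2m+1]$, every interval $I$ contained in $[1,x]$ or in $[2m+2-x,2m+1]$, and every real $\theta$,
$$\Big|\sum_{s\in I}\big(\mu(s)-\tfrac12\big)e(\theta s)\Big|\le x^\gamma|I|^{1/2},\qquad \sum_{s\in I}\mu(s)^2\le|I|+x^\gamma|I|^{1/2}.$$

We build the two permutations block by block. Each block of labels fills the holes left in one permutation and occupies about half of an untouched interval in the other. The next lemma performs one such step.

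**Lemma 2.** *There is $\delta>0$ such that the following holds for all sufficiently large $n$. Let $A$ be a set of $n$ integers, let $t_1\le\dots\le t_n$ be integers, and let $\nu(s)=\#\{i:t_i=s\}$. Assume that:*

1. *$|a|\le(1+\delta)n$ for all $a\in A$, and $|\sum_{a\in A}a|\le\delta n^2$;*
2. *$|t_i-(2i-n-1)|\le\delta n$ for all $i$;*
3. *$\sum_s\nu(s)^2\le3n$, and $|\sum_{s\in I}(\nu(s)-\frac12)e(\theta s)|\le\delta n$ for all intervals $I\subseteq[t_1,t_n]$ and all $\theta$.*

*Then $A$ can be enumerated as $a_1,\dots,a_n$ so that the numbers $t_i-a_i$ are distinct and have absolute value at most $(1-\delta)n$.*

Lemma 2 asks nothing of the holes $A$ beyond their range and their sum. That sum is determined exactly by $H_k$, and blocks of size $\lfloor\sqrt{2H_k}\rfloor$ make it almost zero. Errors therefore do not accumulate when the lemma is iterated.

**Proposition 2.** *Let $K$ be sufficiently large, let $m\ge2K$, and let $z_1\le\dots\le z_m$ be a $K$-regular candidate. There are permutations $\rho,\tau$ of $[m]$ such that*
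$$\rho_i+\tau_i=z_i\qquad\text{for all }K<i\le m-K.$$
*Moreover, $\rho_i$, $\tau_i$ and $z_i/2$ are at most $2K$ for $i\le K$, and at least $m-2K$ for $i>m-K$.*

To count regular candidates, let $\mu(1),\dots,\mu(2m+1)$ be independent with a common law $q$ of mean $1/2$. Let $\mathcal E$ be the event that $\mu$ is the multiplicity function of a candidate. Three laws give three ways of counting.

| Law $q$ | Objects counted | Contribution of each object to $\Pr(\mathcal E)$ |
|---|---|---|
| Poisson | candidates | $e^{-m-1/2}\,2^{-m}/m!$ |
| geometric, $q(j)=\frac23\,3^{-j}$ | sorted candidates | $\frac23(4/27)^m$ |
| Bernoulli | sorted candidates with distinct entries | $\frac12\,4^{-m}$ |

**Lemma 3.** *For each of these laws, $\Pr(\mathcal E)=\Theta(m^{-5/2})$. Conditionally on $\mathcal E$, the candidate fails to be $K$-regular with probability $O(K^{-1/30})$, uniformly in $m$.*

Together, Proposition 2 and Lemma 3 give our main combinatorial result.

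**Theorem 3.**

*(a) For every $\varepsilon>0$ there is $K$ such that, for all $m$, all but an $\varepsilon$-fraction of the candidates differ from an element of $\mathcal S_m$ in at most $2K$ coordinates.*

*(b) $|\mathcal S_m|=\Theta(2^m m^{m-2})$. In particular, a positive proportion of the candidates are sums of two permutations.*

*(c) Permutations of $[m]$ have $\Theta((27/4)^m m^{-5/2})$ X-rays, of which $\Theta(4^m m^{-5/2})$ are binary.*

The proportion in (b) does not tend to one. Indeed, let $C_m=\Theta(2^mm^{m-2})$ be the number of candidates. Exactly $20\binom m6C_{m-6}=\Theta(C_m)$ of them have $5,5,5,9,9,9$ as their six smallest entries. Since $H_6=0$, both permutations would have to use $[6]$ on these coordinates, which Example 2 rules out.

### 3.3. The optimal number of checks

We can now return to skeptical inference.

**Theorem 4.** *For fixed-list procedures and for comparison procedures, the optimal worst-case number of checks for finding the maximal set is*
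$$N_m=\Theta\big(2^m m^{m-2}\big).$$

Algorithm 1 of [5] makes $\sum_{k=1}^{m-1}2^k\binom{m(m-1)/2}{k}=\Theta(e^m m^{m-3/2})$ checks. Theorem 4 says that an exact procedure of either kind can save a factor $\Theta((e/2)^m\sqrt m)$ over it, and no more.

If the whole dominance relation is wanted, the bound holds for unrestricted queries, up to a polynomial factor.

**Proposition 5.** *A deterministic procedure that recovers the dominance relation from exact lower expectations of arbitrary, adaptively chosen functions needs $\Omega(2^m m^{m-7})$ of them in the worst case.*

These results do not cover procedures that adapt to numerical values and seek only the maximal set. We also leave open whether $N_m/(2^mm^{m-2})$ converges, as well as the exact conjecture of [9].

## Appendix A. Supplemental material

Besides textbook probability, we use two published results. In a hypergraph with nonnegative edge weights, the *load* of a vertex is the total weight of the edges containing it.

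**Kahn's theorem [14].** *For every $\varepsilon>0$ there is $\beta>0$ with the following property. Suppose that a weighted 3-uniform hypergraph has total weight $W$, that all loads are at most $1$, and that the edges containing any two given vertices weigh at most $\beta$ in total. Then it has a matching of size at least $(1-\varepsilon)W$.*

**Persistence bound [15, Theorem 1.1].** *Let $S_j$ be a random walk with i.i.d. centred increments of finite positive variance, and let $T_j=S_1+\dots+S_j$. Then $\Pr(T_1,\dots,T_n>0)=O(n^{-1/4})$.*

### Proof of Lemma 1

Suppose that $y$ has $r$ relevant labels. If the $j$-th of them in $\sigma$ has position $p$, then $p-j$ irrelevant labels precede it. Hence $\ell_R(\sigma,y)=\sum_iy_i\sigma^{-1}(i)-r(r+1)/2$, and the last term does not depend on $\sigma$. ∎

### Proof of Proposition 1

By Lemma 1, one check per direction determines the dominance relation.

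The lower bound is a resisting-oracle argument of the usual kind. Let $U$ be uniform on $\mathcal Y$. For nonconstant $f$, let $\tilde f\in\mathbb R^{\mathcal Y}$ be $f-\mathbb E_U[f]$ scaled to Euclidean norm one. Distinct directions $d$ give distinct vectors $\tilde f_d$, and $\mathbb E_U[f_d]=0$.

Take a list of fewer than $N_m$ functions, discarding constant ones. Some nonzero $d\in\mathcal D_m$ has $\tilde f_d\ne\tilde f$ for every listed $f$. Append $-f_d$, so that the list is nonempty. For each listed $f$, define the probability distribution
$$P_f=U+\varepsilon(\tilde f_d-\tilde f),\qquad\varepsilon=2^{-m-1}.$$
Let $\mathcal P$ be the convex hull of these distributions, and let $\mathcal P'$ be the convex hull of $\mathcal P\cup\{U\}$.

For a listed $h$, the expectation $\mathbb E_{P_f}[\tilde h]=\varepsilon(\langle\tilde f_d,\tilde h\rangle-\langle\tilde f,\tilde h\rangle)$ is smallest at $f=h$, where it is negative. Since $\mathbb E_U[\tilde h]=0$, the two credal sets have the same lower expectations on the list.

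Under $\mathcal P'$, every ranking is maximal, because all rankings tie under $U$. Under $\mathcal P$, some ranking is dominated, because $\mathbb E_{P_f}[\tilde f_d]=\varepsilon(1-\langle\tilde f,\tilde f_d\rangle)>0$ for every listed $f$. So the list does not determine the maximal set.

For a comparison procedure, take the list of questions it asks on the credal set $\{U\}$. All answers are negative, and they are also negative on $\mathcal P$. The procedure therefore returns the same set in both cases, and errs in one. ∎

### Proof of Lemma 2

If the lemma fails, there is a sequence of counterexamples with $\delta\to0$ and $\delta n\to\infty$. Asymptotic notation refers to this sequence. We call the elements of $A$ *positions*, the indices $i$ *labels*, and the integers in $[-n,n]$ *targets*.

After splitting the problem into three groups, we follow the standard plan of finding a near-perfect matching and completing it with a random reserve.

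**Step 1: three groups.** Write $A=\{\alpha_1<\dots<\alpha_n\}$, and let $pn$ be the number of negative positions. The statement is symmetric under negation, so assume $p\le1/2$. The positions are distinct, so $k$ of them that are all at least $b$ have sum at least $kb+\binom k2$. Applying this to the negative and to the nonnegative positions gives
$$o(1)\ge-p+\frac{p^2}2+\frac{(1-p)^2}2,$$
which implies $p>1/4$.

Put $J=\lceil(1.01-p)n\rceil$. We claim that
$$\alpha_J\le(2p-0.01)n.\tag{A.1}$$
Otherwise, splitting the positions at the indices $pn$ and $J$ gives
$$\begin{aligned}o(1)&\ge-p+\frac{p^2}2+\frac{(1.01-2p)^2}2+(p-0.01)(2p-0.01)+\frac{(p-0.01)^2}2\\&=5(p-0.3)^2+0.0502+0.01(1-6p)\ \ge\ 0.03,\end{aligned}$$
a contradiction.

Let $g=\lceil2\delta n\rceil$, and partition $A$ as follows.

- $A_1=\{\alpha_1,\dots,\alpha_{pn-g}\}$.
- $A_2$ contains the next $2g$ positions, and then $\alpha_{pn+g+2},\alpha_{pn+g+4},\dots$ until $|A_1|+|A_2|=\lceil0.504n\rceil$. The last index used is at most $J$.
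- $A_3$ contains the remaining positions.

Split the labels into three consecutive groups of the same sizes. Each group has at least $n/250$ labels. We check that
$$|t_i-a|\le(1-\delta)n\quad\text{whenever $i$ and $a$ are in the same group.}\tag{A.2}$$
In the first group, both numbers lie in $[-(1+\delta)n,-g]$. In the third, both lie in $[g,(1+\delta)n]$. In the second, (A.1) and hypotheses 1 and 2 give, up to $o(1)$,
$$p-1\le a/n\le2p-0.01,\qquad 2p-1\le t_i/n\le0.008.$$
So $-0.99-o(1)\le(t_i-a)/n\le0.76$, which proves (A.2).

Form the hypergraph with an edge $(i,a,t_i-a)$ for each label $i$ and position $a$ in the same group. By (A.2), it suffices to find a matching of size $n$.

**Step 2: edge weights.** Put $w=\lceil\delta^{1/4}n\rceil$ and $u=\lceil\delta^{1/2}n\rceil$. Within a group, list the positions increasingly as $a'_1<a'_2<\cdots$, and the labels by decreasing value as $t'_1\ge t'_2\ge\cdots$. Give weight $1/w$ to the edge joining the $j$-th position to the $l$-th label if $0\le l-j<w$, and weight zero otherwise.

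Labels and positions have load at most $1$, and the total weight is $n-O(w)=n-o(n)$. The edges through any two vertices weigh at most $\max_s\nu(s)/w=O(n^{-1/4})$.

We now bound the target loads coming from one group. By hypothesis 2, $t'_l=c-2l+O(\delta n)$ for some $c$ independent of $l$. Cut the list of positions into $O(n/u)$ runs $Q$ of length at most $u$. If $Q$ starts at index $j_0$, the labels joined to it with positive weight have values in
$$I_Q=[c-2j_0-2w-3u,\ c-2j_0+u]\cap[t_1,t_n].$$
So the load of a target $b$ from this group is at most
$$\frac1{2w}\sum_Q\#\{a\in Q:a+b\in I_Q\}+\frac1w\sum_Q|E_Q(b)|,\tag{A.3}$$
where $E_Q(b)=\sum_{a\in Q}\big((\nu-\tfrac12)\mathbb 1_{I_Q}\big)(a+b)$.

The positions counted in the first term have $a'_j+2j$ in one interval of length $2w+O(u)$. This sequence increases by at least $3$ at each step. In the second group it increases by at least $4$, except in the first $2g$ steps. The first terms of the three groups therefore total at most
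$$\tfrac13+\tfrac14+\tfrac13+o(1)<0.92.$$

By Parseval's identity and hypothesis 3, $\|E_Q\|_2\le\delta n\sqrt u$. By Cauchy–Schwarz, the second terms in (A.3), summed over all targets, total
$$O\Big(\frac1w\cdot\frac nu\cdot\delta n\sqrt{nu}\Big)=O(\delta^{1/2}n).$$
Consequently, the targets of load above $0.95$ carry total weight $o(n)$.

**Step 3: a near-perfect matching.** Put each target in a set $F$ independently with probability $\eta=1/50$. By Hoeffding's inequality and union bounds, we can fix $F$ so that the following hold uniformly.

- **(F1)** $|\sum_{|b|\le n}(\mathbb 1_F(b)-\eta)e(\theta b)|=o(n)$ for all $\theta$.
- **(F2)** Each label or position in a group of size $N$ lies in $\eta N+o(n)$ edges with target in $F$.
- **(F3)** At each label or position, the edges with target in $F$ weigh $\eta$ times its load, up to $o(1)$.

For (F1), a grid of $n^2$ values of $\theta$ suffices. For (F2) and (F3), the squared coefficients of the indicators $\mathbb 1_F(b)$ sum to at most $3n$ and $O(n^{-1/4})$, respectively.

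Set to zero the weights of edges whose target is in $F$ or has load above $0.95$. Divide the other weights by a suitable $1-\eta+o(1)$. By (F3), all loads are now at most $1$ and the total weight is $n-o(n)$. Kahn's theorem, applied to the edges of positive weight, gives a matching of size $n-o(n)$ that avoids $F$.

**Step 4: completion.** We repeatedly enlarge the matching by one edge, consuming three targets of $F$ each time. Only $o(n)$ enlargements are needed, so only $o(n)$ targets are ever consumed. Call a label and a position in the same group an *open pair* if their target is an unconsumed element of $F$.

By (F2), every label and position belongs to $\Omega(n)$ open pairs. For a position, this uses Cauchy–Schwarz and $\sum\nu^2\le3n$: any $o(n)$ values are taken by only $o(n)$ labels.

If the matching is incomplete, some group has an unmatched label $i$ and an unmatched position $a$. Let $X$ be the set of labels $j$ matched to a position $a'$ with $(i,a')$ open. Let $Y$ be the set of positions $a''$ matched to a label $i'$ with $(i',a)$ open. Both sets have size $\Omega(n)$.

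By (F1), Parseval's identity and $\sum\nu^2\le3n$, the number of pairs $(j,a'')\in X\times Y$ with $t_j-a''\in F$ is $\eta|X||Y|+o(n^2)$. Only $o(n^2)$ of them have a consumed target. Only $O(n\max\nu)=O(n^{3/2})$ have $j=i'$ or a coincidence among
$$t_i-a',\qquad t_j-a'',\qquad t_{i'}-a.$$
Choose any other such pair. Replacing the matched pairs $(j,a'),(i',a'')$ by $(i,a'),(j,a''),(i',a)$ enlarges the matching. We eventually reach size $n$, contradicting the choice of a counterexample. ∎

### Proof of Proposition 2

Here $o(\cdot)$ refers to $K\to\infty$, uniformly in all other variables. Let $n(k)=\lfloor\sqrt{2H_k}\rfloor$.

Suppose $\bar k\ge K$. Applying (R2) with $x=3\bar k$ and $\theta=0$ gives
$$z_i=2i+O(\bar k^{1/2+\gamma})\quad\text{whenever }\min(i,m-i)\le1.2\,\bar k.\tag{A.4}$$
This proves the stated bounds on the extreme $z_i$. Summing from the nearer end gives $H_k=O(\bar k^{3/2+\gamma})$. With (R1), we obtain
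$$\bar k^{1/2+2\gamma}\le n(k)=o(\bar k).\tag{A.5}$$
If $|k'-k|\le n(k)$, then (A.4) and (A.5) give $H_{k'}-H_k=o(n(k)^2)$. Hence $n(k')=(1+o(1))n(k)$.

Set $k_0=K$, $n_j=n(k_j)$, $k_{j+1}=k_j+n_j$ and $k_{-1}=k_0-n_0$. Let $r$ be the first index with $m-k_r<K$. At stage $j\le r$, both permutations will be defined on the first $k_j$ labels, with these properties.

- One permutation has used exactly the positions $[k_j]$.
- The other has used exactly $[k_{j+1}]\setminus A_j$, where $A_j\subseteq(k_{j-1},k_{j+1}]$ and $|A_j|=n_j$.
- The positions used by the two permutations add up to $z_1+\dots+z_{k_j}$.

Given the first two properties, the third is equivalent to
$$\sum_{a\in A_j}(a-k_j)=\frac{n_j(n_j+1)}2-H_{k_j}.\tag{A.6}$$
By the definition of $n_j$, the right-hand side has absolute value at most $n_j$.

**Start.** The sums of the $n_0$-element subsets of $(-n_0,n_0]$ take every integer value from $-\binom{n_0}2$ to $\binom{n_0+1}2$. We can thus choose $A_0$ satisfying (A.6). Assign the required positions to the first $K$ labels in any order.

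**Step.** For $j<r$, apply Lemma 2 with
$$n=n_j,\qquad A=A_j-k_j,\qquad t_i=z_{k_j+i}-k_j-k_{j+1}.$$
Hypothesis 1 follows from (A.6) and $k_j-k_{j-1}=(1+o(1))n_j$. Hypothesis 2 follows from (A.4) and (A.5).

Hypothesis 3 follows from (A.5) and (R2) with $x=3\bar k_j$. Indeed, $[t_1,t_n]$ has length $(2+o(1))n$. On this interval $\nu$ is a translate of $\mu$, except at the two endpoints, where it may be smaller by $O(\bar k_j^{\gamma})$.

The lemma assigns the holes $A_j$ to the next $n_j$ labels, so the permutation that had holes now uses exactly $[k_{j+1}]$. If label $l$ receives the hole $a$, give it position $z_l-a$ in the other permutation. These positions are distinct and within $(1-\delta)n_j$ of $k_{j+1}$. They therefore lie in $(k_j,k_{j+2}]$, which that permutation has not used and which is contained in $[m]$ by (A.5). The unused part of this interval has size $n_{j+1}$, and we take it as $A_{j+1}$. All three properties are preserved.

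**End.** After stage $r$, complete both permutations arbitrarily. We have $\rho_i+\tau_i=z_i$ for $K<i\le k_r$. The first $K$ labels have positions at most $k_1\le2K$. The last $K$ labels have positions above $k_{r-2}$, and $m-k_{r-2}=(1+o(1))(m-k_r)\le2K$. ∎

### Proof of Lemma 3

We may assume that $m$ and $K$ are large. Put
$$S_x=\sum_{s\le x}(1-2\mu(s)),\qquad T_x=S_1+\dots+S_x.$$
The walk $S$ is centred, and its upward steps equal $1$. On $\mathcal E$,
$$T_x=\frac{x(x+1)}2-2\sum_i(x+1-z_i)^+=\frac x2+2\min_{0\le k\le m}\Big[\Big(k-\frac x2\Big)^2+H_k\Big].$$
Therefore
$$T_x>0\quad(1\le x\le2m+1),\qquad T_{2k}\le k+2H_k.\tag{A.7}$$

The three-interval splitting below is standard for integrated walks (cf. [16]). The cyclic shift goes back to Kleitman's work on score sequences (cf. [10]).

**Step 1: two estimates.** For every integer $v\ge1$,
$$\Pr\big(v^2/2+vj+T_j>0\text{ for all }j\le n\big)=O(vn^{-1/4}).\tag{A.8}$$
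To see this, note that by optional stopping, $S$ reaches $v$ while staying positive with probability at least $q(0)/v$. At that time, $T\ge1+\dots+v\ge v^2/2$. If the restarted walk then satisfies the event in (A.8), the original walk has $T_1,\dots,T_n>0$. The persistence bound gives (A.8).

Next, for an interval $I$ of $n\ge2$ sites, uniformly in $a$ and $b$,
$$\Pr\Big(\sum_{s\in I}\mu(s)=a,\ \sum_{s\in I}s\mu(s)=b\Big)=O(n^{-2}).\tag{A.9}$$
Since $q(0),q(1)>0$, the characteristic function of $q$ satisfies $|\phi(\alpha)|\le e^{-c(1-\cos\alpha)}$ for some $c>0$. Put $D(\beta)=|\sin(n\beta/2)/\sin(\beta/2)|$. Fourier inversion bounds the probability by
$$\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}e^{-c(n-D(\beta)\cos\alpha)}\,d\alpha\,d\beta=O\Big(\int_{-\pi}^{\pi}\frac{e^{-c(n-D(\beta))}}{\sqrt{1+D(\beta)}}\,d\beta\Big).$$
The region $D<n/2$ contributes an exponentially small amount. Since $n-D(\beta)=\Omega(\min(n,n^3\beta^2))$, the rest contributes $O(n^{-1/2}n^{-3/2})$. This proves (A.9).

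**Step 2: upper bound.** Let $0\le x\le m+1$, and condition on values of $\mu(1),\dots,\mu(x)$ with $S_x\le v$ and $T_x\le v^2/2$. We claim that
$$\Pr\big(\mathcal E\mid\mu(1),\dots,\mu(x)\big)=O(vm^{-5/2}).\tag{A.10}$$
Split the remaining sites into three intervals of length at least $\lfloor m/3\rfloor$. By (A.7) and (A.8), $\mathcal E$ forces an event of probability $O(vm^{-1/4})$ on the first interval. By reflection, it forces an independent event of probability $O(m^{-1/4})$ on the last. Given both intervals, it fixes the two sums in (A.9) on the middle one, which costs $O(m^{-2})$.

This proves (A.10). Taking $x=0$ and $v=1$ gives $\Pr(\mathcal E)=O(m^{-5/2})$.

**Step 3: lower bound.** Let $\mathcal C$ be the event that
$$\sum_{s\le2m}\mu(s)=m,\qquad\sum_{s\le2m}s\mu(s)\equiv m(m+1)\pmod{2m}.$$
Expand the congruence in characters. By the bound on $\phi$, each nontrivial character contributes at most $e^{-2cm}$. The local central limit theorem then gives
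$$\Pr(\mathcal C)=\frac1{2m}\Pr\Big(\sum_{s\le2m}\mu(s)=m\Big)+O(e^{-2cm})=\Theta(m^{-3/2}).$$

On $\mathcal C$, extend $\mu(1),\dots,\mu(2m)$ periodically. List the resulting multiset increasingly as $(z_i)_{i\in\mathbb Z}$, so that $z_{i+m}=z_i+2m$. Shifting the indices by one changes $z_1+\dots+z_m$ by $2m$. We may thus assume that the periodic sequence $z_i-2i$ has sum zero over a period.

If its partial sums are smallest at $k$, then $(z_{k+i}-2k)_{i\in[m]}$ is a candidate. Its multiplicity function is a cyclic shift of $\mu(1),\dots,\mu(2m)$. Cyclic shifts preserve the law, so
$$\Pr(\mathcal E)\ge\frac{q(0)\Pr(\mathcal C)}{2m}=\Omega(m^{-5/2}).$$

**Step 4: condition (R2).** Let $B_x$ be the event that some interval $I\subseteq[1,x]$ violates an inequality in (R2).

Fix $I$ and $\theta$. Both $\sum_I(\mu(s)-\frac12)e(\theta s)$ and $\sum_I(\mu(s)^2-\mathbb E\mu(s)^2)$ have $r$-th absolute moment $O_r(|I|^{r/2})$ for every even $r$. Each therefore exceeds $\frac12x^\gamma|I|^{1/2}$ in modulus with probability $O_r(x^{-\gamma r})$. Note also that $\mathbb E\mu(s)^2\le1$ for all three laws.

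Take a union bound over $I$ and over the multiples of $x^{-3}$ modulo $1$. Outside the exceptional event, $\sum_{s\le x}\mu(s)=O(x)$. The derivatives in $\theta$ are then $O(x^2)$, so the grid controls every $\theta$. Choosing $r$ large gives $\Pr(B_x)=O(x^{-10})$.

For $x\le m+1$, (A.10) always applies with $v=x+1$. For larger $x$, we simply use $\Pr(B_x)$. Summing gives
$$\sum_{x\ge K}\Pr(\mathcal E\cap B_x)=O(K^{-6}m^{-5/2}).$$
Reflection handles the intervals at the other end.

**Step 5: condition (R1).** Suppose that $\mathcal E$ and (R2) hold, but $H_k<k^{1+4\gamma}$ for some $K\le k\le m/2$. Let $X$ be the power of two with $X\le2k<2X$, and let $h=\lfloor X^{2/3}\rfloor$.

By (A.7), $T_{2k}=O(X^{1+4\gamma})$. By (R2), $S$ varies by $O(X^{1/3+\gamma})$ within distance $h$ of $2k$. Hence
$$0<T_{2k\pm h}=T_{2k}\pm hS_{2k}+O(X^{1+\gamma}),$$
which forces $|S_{2k}|=O(X^{1/3+4\gamma})$. At the multiple $x$ of $h$ in $(2k-h,2k]$, it follows that
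$$|S_x|=O(X^{1/3+4\gamma}),\qquad0<T_x=O(X^{1+4\gamma}).$$

For a given $X$, we take a union bound with the following factors.

- There are $O(X^{1/3})$ choices of $x$ and $O(X^{4/3+8\gamma})$ choices of $(S_x,T_x)$.
- Positivity of $T$ on the first half of $[1,x]$ has probability $O(X^{-1/4})$.
- Given that half, the chosen value of $(S_x,T_x)$ has probability $O(X^{-2})$ by (A.9).
- Given all of $[1,x]$, (A.10) applies with $v=O(X^{1/2+2\gamma})$.

The product is $O(X^{-1/12+10\gamma}m^{-5/2})=O(X^{-1/30}m^{-5/2})$. Sum over the powers of two $X\ge K$, use reflection for $k>m/2$, and divide by $\Pr(\mathcal E)$. ∎

### Proof of Theorem 3

Part (a) follows from Proposition 2 and Lemma 3 for the Poisson law. It is trivial when $m<2K$.

By Lemma 3 and Stirling's formula, the three classes in the table have sizes
$$\Theta(2^mm^{m-2}),\qquad\Theta\big((27/4)^mm^{-5/2}\big),\qquad\Theta(4^mm^{-5/2}).$$
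This gives all the upper bounds. Fix a large $K$ such that at least half of each class is $K$-regular, and let $m$ be large.

**Sums and X-rays.** Given a regular candidate $z$, apply Proposition 2 and restore the original order of the coordinates. This yields $z'=\rho+\tau\in\mathcal S_m$. The vectors $z$ and $z'$ differ only at coordinates where both lie in $[2,4K]$ or both lie in $[2m-4K,2m]$.

A sum of two permutations has at most $8K+1$ coordinates in these ranges. So each $z'$ arises from at most $(4K+1)^{8K+1}$ candidates. The same bound holds when both vectors are taken up to order. This proves (b) and the first count in (c).

**Binary X-rays.** Let $z$ be sorted and regular with distinct entries. Take $\rho,\tau$ from Proposition 2, and keep the pairs $(\rho_i,\tau_i)$ for $K<i\le m-K$. For each $i>m-K$, replace $(\rho_i,\tau_i)$ by a chain
$$(\rho_i,c_1),\ (c_1,c_2),\ \dots,\ (c_h,\tau_i),\qquad h\in\{2,3\},$$
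of pairs involving new integers. Take the $t$-th new integer overall from $m+10^tK+\{0,1\}$. Choose $h$ and these integers so that parities alternate along each chain.

The sums of the new pairs are odd and exceed $2m$. They are also distinct: each lies within $2K$ of its own number of the form $2m+10^tK$ or $2m+11\cdot10^tK$. Put $L=10^{3K}K+1$, and pair every other integer of $(m,m+L]$ with itself. These pairs have distinct even sums above $2m$. Treat the labels $i\le K$ in the reflected way.

The pairs now define a permutation of $[1-L,m+L]$ with distinct sums. After translation, this gives a binary X-ray of order $m+2L$. The sums in $[2,2m]$ are exactly $z_{K+1},\dots,z_{m-K}$, so the X-ray determines $z$ up to a bounded number of choices. Since $L$ is a constant, the second count in (c) follows. ∎

### Proof of Theorem 4

Distinct vectors with coprime entries have distinct directions. The entries of a vector in $\mathcal D_m$ lie in $[-(m-1),m-1]$, an interval that contains at most $m$ multiples of any integer $r\ge2$. So at most $m^{m+1}$ vectors of $\mathcal D_m$ fail to have coprime entries, and
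$$|\mathcal S_m|-m^{m+1}\le N_m\le|\mathcal S_m|.$$
Since $m^{m+1}=o(2^mm^{m-2})$, Theorem 3(b) and Proposition 1 complete the proof. ∎

### Proof of Proposition 5

By symmetry, at least $(|\mathcal D_m|-1)/m$ vectors $d\in\mathcal D_m$ have $d_1>0$. Among them, the pair $(d_1,\|d\|_2^2)$ takes at most $m^4$ values. By Theorem 3(b), some set $\mathcal G$ of $\Omega(2^mm^{m-7})$ vectors shares one value $(h,R)$.

For $d\in\mathcal G$ and small $\varepsilon>0$, let $P_d$ be a distribution with marginals
$$P_d(y_i=1)=\tfrac12+\varepsilon\big((R/h)\mathbb 1_{i=1}-d_i\big).$$
For $d'\in\mathcal G$, we have $\mathbb E_{P_d}[f_{d'}]=\varepsilon(R-\langle d,d'\rangle)$. This is zero if $d'=d$ and positive otherwise.

Run the procedure on the convex hull of the $P_d$. For each function it evaluates, mark one $P_d$ attaining the lower expectation. If it makes fewer than $|\mathcal G|$ evaluations, some $P_d$ remains unmarked. The convex hull of the other distributions gives the same answers, but has $\underline{\mathbb E}[f_d]>0$ instead of $\underline{\mathbb E}[f_d]=0$. The two dominance relations differ, so the procedure errs on one of them. ∎
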